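# Stable Extrapolation: Dimension-Free Matrix Factorization on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When exposure in a recommender system depends on $d$ user and item features, almost all propensities can be exponentially small in $d$ relative to their average. Stabilized doubly robust learning responds to small propensities by normalizing the weights and relying less on extrapolation. We prove that in this regime low-rank extrapolation remains stable, while even exact propensities do not suffice. Our main result is a reverse hypercontractive inequality for matrices of rank $k$. Under softmax exposure with independent attributes or Gaussian embeddings, the error over all user-item pairs is at most $k$ times a fixed power of the error over exposed pairs. The power is sharp and does not depend on $d$. Consequently, matrix factorization reaches error $\varepsilon$ from $\mathrm{poly}(k/\varepsilon)$ ratings per user and item. Any guarantee that rests on accurate propensities alone requires $e^{\Omega(d)}$ ratings. For Gaussian embeddings with correlation $\rho$ and $m$ ratings per user and item, we show that the minimax squared error is $m^{-(1-\rho^2)/(1+\rho^2)+o(1)}$ for all ranks $k=m^{o(1)}$. For known attributes, we give a polynomial-time learner with a dimension-free rate.

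## 1 Introduction

A recommender system (RS) is trained on the pairs that users chose to rate, and is then asked to score all the others. Inverse propensity scoring (IPS) corrects this mismatch by reweighting the log (Schnabel et al., 2016). Doubly robust (DR) learning adds an imputation model, and is unbiased when either component is accurate (Wang et al., 2019).

Li, Zheng and Wu (2023) identified two weaknesses of DR: its guarantees deteriorate with small propensities, and its imputation model must extrapolate to unexposed pairs. Their stabilized estimator (SDR) stays bounded for all propensities. Boundedness does not make the error small, however. This leaves open whether accurate learning is possible when propensities are extremely small, and which half of double robustness can provide it.

We answer these questions for exposure that multiplies across features, as in softmax retrieval. With $d$ features, the log concentrates on an exponentially small fraction of the pairs, and almost every prediction is an extrapolation. We show that the propensity half of double robustness then fails for every learner (Theorem 1).

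The imputation half succeeds. We prove that every matrix $F$ of rank $k$ with entries in $[-1,1]$ satisfies
$$\|F\|_{\text{all pairs}}\le k^{1-\lambda}\,\|F\|_{\text{exposed pairs}}^{\lambda},$$
where both norms are root mean squares and $\lambda\le 1/2$ measures the overlap of a *single* feature (Theorem 2). A density-ratio argument would lose a factor $\lambda^{-d/2}$. Our inequality needs no incoherence beyond bounded entries, no spectral gap and no fully observed block.

From this inequality we derive a dimension-free bound for unweighted matrix factorization (Theorem 4), the exact minimax exponent under Gaussian exposure (Theorems 3 and 5), and an efficient algorithm (Theorem 6).

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal U$ be a set of $U$ users, $\mathcal I$ a set of $I$ items, and $\mathcal D=\mathcal U\times\mathcal I$. Each pair has a rating $r_{u,i}\in[-1,1]$, which is seen when $o_{u,i}=1$. The pairs $(o_{u,i},r_{u,i})$ are independent across $\mathcal D$, and $p_{u,i}=\mathbb P(o_{u,i}=1)$ is the propensity. For a probability law $P$ on $\mathcal D$, write
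$$\|F\|^2=\frac1{UI}\sum_{\mathcal D}F_{u,i}^2,\qquad \|F\|_P^2=\sum_{\mathcal D}P(u,i)F_{u,i}^2 .$$
The ideal loss of a prediction matrix $X$ is $\mathcal L_{ideal}(X)=\|X-r\|^2$. If $M=\mathbb E r$, then the expected ideal loss of a fixed $X$ exceeds that of $M$ by $\|X-M\|^2$. This is the error we study.

Let $\mathcal M_k$ be the set of matrices of rank at most $k$ with entries in $[-1,1]$. Except in Theorem 1, we assume $M\in\mathcal M_k$. We consider two families of *exposure laws* $P$.

**Attribute exposure.** Users and items are attribute vectors: $\mathcal U=\prod_{j\le d}\mathcal X_j$ and $\mathcal I=\prod_{j\le d}\mathcal Y_j$. Let $Q_j$ be uniform on $\mathcal X_j\times\mathcal Y_j$. The law is $P=\bigotimes_jP_j$, where each $P_j$ has uniform marginals and $P_j\ge\lambda Q_j$ for some $\lambda\in(0,1/2]$. A factor with $P_j=Q_j$ can index users or items that share all other attributes.

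This includes softmax exposure $\exp(\sum_j s_j(x_j,y_j))$ with $|s_j|\le b$, scaled to have uniform marginals, with $\lambda=\min\{e^{-4b},1/2\}$. To see this, sum $P_j(x,y)P_j(x',y')\ge e^{-4b}P_j(x,y')P_j(x',y)$ over $x',y'$.

**Gaussian exposure.** Let $x,y\in\mathbb R^d$ be standard Gaussian embeddings. The pairs $(x_j,y_j)$ are independent and bivariate normal, with correlations $\rho_j\in[0,\rho]$, where $0<\rho<1$. Then $P$ is the law of $(u(x),i(y))$, for any measurable maps $u,i$ whose values are uniform on $\mathcal U$ and $\mathcal I$. We set $\lambda=\min\{1-\rho,1/2\}$.

By canonical correlation analysis, this covers all jointly Gaussian embeddings with largest canonical correlation at most $\rho$. Relative to independent embeddings, the density has the softmax form
$$\kappa(x,y)\propto\exp\sum_j\frac{2\rho_jx_jy_j-\rho_j^2(x_j^2+y_j^2)}{2(1-\rho_j^2)}. \tag{1}$$

**Propensities.** For numbers $2\le m\le\bar m$, we assume
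$$p_{u,i}\ge m(U+I)P(u,i)\ \text{ for all }(u,i),\qquad \sum_{\mathcal D}p_{u,i}\le\bar m(U+I). \tag{2}$$
Thus every user and item expects at least $m$ ratings. Exposure above this baseline is arbitrary, and may depend on popularity or on $M$.

Selection may also depend on the realized rating. We measure its effect by
$$\bar M_{u,i}=\mathbb E[r_{u,i}\mid o_{u,i}=1],\qquad \Delta^2=\frac1{m(U+I)}\sum_{\mathcal D}p_{u,i}(\bar M_{u,i}-M_{u,i})^2 .$$

A *block* is a nonempty set $R=A\times B\subseteq\mathcal D$. We write $\mathrm{area}(R)=|R|/(UI)$, $s(R)=|A|+|B|$, and $L_R(X)=\sum_Ro_{u,i}(r_{u,i}-X_{u,i})^2$. Put $\ell=\log(2k\bar m)$. The constants $c,C$ are absolute, $C_\rho$ depends only on $\rho$, and all may change between occurrences.

### 2.2 Related Work

**Debiased learning and matrix completion.** Unweighted error bounds under nonuniform sampling usually depend on the smallest propensity (Klopp, 2014; Schnabel et al., 2016; Ma and Chen, 2019). D'Amour et al. (2021) explain why such overlap conditions are restrictive in high dimension. Chatterjee (2020) characterizes the dense patterns that permit stable completion, and lists a nonasymptotic sparse theory as an open problem. Other results bound a weighted error (Foucart et al., 2021), use fully observed submatrices (Agarwal et al., 2023), or treat additive and rank-one matrices (Chen et al., 2024).

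The closest work in aim is Simchowitz et al. (2023). They prove extrapolation bounds for bilinear embeddings when the training law covers three of four product blocks with bounded density ratios, under a further covariance condition. We assume no such coverage.

**Reverse hypercontractivity.** For rank one, dimension-free inequalities are due to Borell (1982); see Mossel et al. (2006) for their formulation for sets. Mossel et al. (2013) extended them to general product spaces. One can reach rank $k$ from these results by clustering rows and columns, but this loses a factor exponential in $k$. To our knowledge, Theorem 2 is the first dimension-free inequality with polynomial dependence on the rank. Lovett and Zhang (2015) and De et al. (2016) proved reverse inequalities of a similar flavor for sparse functions.

Two of our tools are borrowed. Propagating a bound from an internally tangent disc comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The link between concentration and couplings goes back to Marton (1986). The new step is to obtain the bound on the disc from the rank.

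## 3 Stable Extrapolation of Low-Rank Models

This section first shows what weighting cannot achieve, then states the extrapolation inequality and its statistical consequences. All proofs are in Appendix A.

### 3.1 Motivation

**Accurate propensities are not enough.** The propensity half of double robustness is meant to protect the learner when nothing is assumed about the ratings. It cannot do so unless the log is exponentially large.

**Theorem 1 (Limit of Propensity-Based Learning).** *Let $\mathcal U=\mathcal I=\{\pm1\}^d$ and $P(x,y)=4^{-d}\prod_j(1+x_jy_j/2)$. Let $p_{u,i}=m(U+I)P(u,i)$ with $2\le m\le e^{d/32}/8$. For every learner $\hat X$, even one that knows the propensities, there is a deterministic rating matrix with*
$$\mathbb E\,\mathcal L_{ideal}(\hat X)-\min_{X\in\mathcal M_1}\mathcal L_{ideal}(X)>1/2 .$$

It follows that no estimator of the ideal loss has expected uniform error below $1/4$ over rank-one predictors for all ratings. This applies to IPS, DR and SDR with any imputation model.

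**Norm control is not enough.** Let $P(x,y)=4^{-d}\prod_j(1+\rho x_jy_j)$ on the same cube, and consider
$$F(x,y)=\tfrac12\big(\langle x,y\rangle/d-\rho\big). \tag{3}$$
This matrix has max-norm at most one (the norm is defined in Section 4). Yet $\|F\|_P\le1/(2\sqrt d)$ and $\|F\|\ge\rho/2$. A bound on embedding norms therefore cannot give dimension-free extrapolation. The rank of (3) is $d+1$, and the next result shows that a growing rank is the only obstruction.

### 3.2 The Extrapolation Inequality

**Theorem 2 (Reverse Hypercontractivity for Low-Rank Matrices).** *For every attribute or Gaussian exposure law, in any dimension, and every $F\in\mathcal M_k$,*
$$\|F\|\le k^{1-\lambda}\,\|F\|_P^{\lambda}.$$
*For each $\lambda\in(0,1/2]$ and in each family, the exponent $\lambda$ cannot be increased, even for $k=1$ and with an arbitrary constant factor. For attribute exposure, the factor $k^{1-\lambda}$ cannot be replaced by anything smaller than $k^{\lambda/2}/4$.*

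The proof has three steps.

**Step 1 (Split the exposure).** We write $P$ as a mixture of product laws. For attributes, we freeze each coordinate pair with probability $1-\lambda$ and leave the remaining coordinates independent.

**Step 2 (Recouple each component).** Under a product law, a low-rank matrix with small mean square has small nuclear norm. It therefore has small inner product with every contraction. We may then correlate the free coordinates by any complex number of modulus at most one, at a cost that does not involve $d$.

**Step 3 (Continue to independence).** When $\lambda=1/2$, a negative correlation among the free coordinates exactly cancels the frozen ones, which yields the uniform law. For smaller $\lambda$, the three-lines theorem covers the remaining distance.

To find the optimal statistical rate, we also need a version that distinguishes the number of affected users from the number of affected items.

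**Theorem 3 (Localized Inequality).** *Let $P$ be a Gaussian exposure law, and let $R=A\times B$ with $|A|=e^{-\alpha}U$ and $|B|=e^{-\beta}I$. Suppose that $F$ has rank at most $k$, that $|F|\le1$ on $R$, and that the average of $F^2$ over $R$ is $\zeta>0$. With $H=\log(2k/\zeta)$,*
$$\|F\mathbf 1_R\|_P^2\ge\exp\Big\{-\frac{\alpha+\beta+2\rho\sqrt{\alpha\beta}}{1-\rho^2}-C_\rho\big(H+\sqrt{H(\alpha+\beta)}\big)\Big\}.$$

The leading term is Borell's sharp exponent for the indicator of a block. The rank enters only through $\log k$.

### 3.3 Theoretical Analysis of Learning

We begin with ordinary matrix factorization, which uses neither features nor propensities.

**Theorem 4 (Generalization of Matrix Factorization).** *Assume (2) for an attribute or Gaussian exposure law. Any minimizer $\hat M$ of $L_{\mathcal D}$ over $\mathcal M_k$ satisfies*
$$\mathbb E\|\hat M-M\|^2\le Ck^{2(1-\lambda)}\Big(\frac{k\ell}{m}+\Delta^2\Big)^{\lambda}.$$

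For the propensities of Theorem 1 and $\Delta=0$, this bound is $Ck^{3/2}\sqrt{\log(2km)/m}$. A number of ratings per user that is independent of the catalogue size suffices under the low-rank model. By Theorem 1, a guarantee based on propensities needs $m>U^{1/23}/8$.

A better exponent is obtained by requiring a good fit on all large blocks at once. Let $\mathcal R$ be the set of blocks of area at least $1/\bar m$. With the absolute constant $C_0$ of Lemma 3, define
$$\hat M_{\rm loc}\in\arg\min_{X\in\mathcal M_k}\ \max_{R\in\mathcal R}\Big\{L_R(X)-\min_{X'\in\mathcal M_k}L_R(X')-C_0k\ell\,s(R)\Big\}. \tag{4}$$
This learner needs only $k$ and the upper bound $\bar m$.

**Theorem 5 (Minimax Exponent).** *Let $\Delta=0$ and $\theta=(1-\rho^2)/(1+\rho^2)$.*

*(a) Under (2), for every Gaussian exposure law and all $d,U,I$,*
$$\mathbb E\|\hat M_{\rm loc}-M\|^2\le(2k)^{C_\rho}\,\ell^3\,e^{C_\rho\sqrt{\log(2k)\log m}}\;m^{-\theta}.$$

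*(b) For every $m\geq2$ and all sufficiently large $U=I$, there are a Gaussian exposure law and propensities satisfying (2) with $\bar m=m$ such that every learner has*
$$\sup_{M\in\mathcal M_1}\mathbb E\|\hat M-M\|^2\ge c\,m^{-\theta}/\log(4m).$$
*This holds even with noiseless ratings and known propensities.*

The worst-case minimax error is thus $m^{-\theta+o(1)}$ whenever $k=m^{o(1)}$ and $\bar m=m^{O(1)}$. For unrestricted $k$ and any $\eta>0$, part (a) gives the bound $(2k)^{C(\rho,\eta)}\ell^3m^{-\theta+\eta}$. The lower bound uses $d=1$, so additional dimensions do not worsen the exponent.

## 4 Learning in Polynomial Time

The learners above solve rank-constrained problems. Relaxing the rank to a norm discards the property responsible for extrapolation, as (3) shows. The proof of Theorem 2 suggests a remedy. It uses the rank only within product components, where the rank can be enforced by a singular value decomposition (SVD).

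Suppose that the attributes and the baseline laws $P_j$ are known. The actual propensities may still be unknown. Put $\pi_j=(P_j-\lambda Q_j)/(1-\lambda)$, a probability law with uniform marginals. Draw a random block $Z$ as follows. Independently for each $j$, with probability $1-\lambda$ fix $(x_j,y_j)$ at a draw from $\pi_j$, and otherwise leave both coordinates free.

Let $\|G\|_{*,Z}$ be the nuclear norm of the restriction of $G$ to $Z$, divided by $\sqrt{|Z|}$. The max-norm $\|X\|_{\max}$ is the least value of $\max_u|a_u|\cdot\max_i|b_i|$ over factorizations $X_{u,i}=\langle a_u,b_i\rangle$, where $|\cdot|$ is the Euclidean norm. The convex set
$$\mathcal K=\{X\in[-1,1]^{\mathcal D}:\|X\|_{\max}\le\sqrt k\}$$
contains $\mathcal M_k$ (Linial et al., 2007).

> **Algorithm 1: Fit, Truncate and Merge**
>
> 1. Compute $\tilde M\in\arg\min_{X\in\mathcal K}L_{\mathcal D}(X)$.
> 2. For each possible block $Z$, compute the rank-$k$ truncated SVD $T_Z$ of $\tilde M$ restricted to $Z$.
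> 3. Return $\hat M\in\arg\min_{X\in\mathcal K}\mathbb E_Z\|X-T_Z\|_{*,Z}$.

**Theorem 6 (Efficient Extrapolation).** *Assume (2) for an attribute exposure law, let $\Delta=0$, and put $\omega=\lambda/(1-\lambda)$. Algorithm 1 consists of at most $(UI)^2$ SVDs and two semidefinite programs of size polynomial in $UI$. Its output satisfies*
$$\mathbb E\|\hat M-M\|^2\le Ck\,(k\bar m/m^2)^{\omega/4}.$$

When $\bar m=O(m)$, error $\varepsilon$ is reached with $m=(2k/\varepsilon)^{O(1/\lambda)}$. The polynomial bounding the size of the programs does not depend on $k$, $d$ or $\lambda$.

## 5 Conclusion

Under high-dimensional softmax exposure, the two halves of double robustness are exponentially far apart. Exact propensities give no learning guarantee without $e^{\Omega(d)}$ ratings per user. A low-rank model extrapolates with no dependence on $d$ and polynomial dependence on the rank.

Our results assume that the baseline exposure has independent attributes or Gaussian embeddings, and they are theoretical only. The learner attaining the minimax exponent is not known to be efficient, while the efficient learner needs the attributes and has a smaller exponent. Whether one learner can have both properties remains open.

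## Appendix A: Proof of Theorems

For a pair $Z=(\mu,\nu)$ of probability laws on $\mathcal U$ and $\mathcal I$, let $\|G\|_Z$ and $\|G\|_{*,Z}$ be the Frobenius and nuclear norms of the matrix $(\sqrt{\mu_u}\,G_{u,i}\sqrt{\nu_i})$. A block is identified with the uniform laws on its two sides, which agrees with Section 4. For $Z=\mathcal D$ we write $\|G\|_*$. By Cauchy–Schwarz,
$$\|G\|_{*,Z}\le\sqrt{\operatorname{rank}G}\;\|G\|_Z. \tag{5}$$
We write $\langle G,K\rangle=\sum G_{u,i}K_{u,i}$, and use $\circ$ for the entrywise product.

### A.1 Proof of Theorem 1

The propensities are valid, since $p_{u,i}\le2m(3/4)^d\le1$. Let $T=\{(x,y):\langle x,y\rangle\le d/4\}$.

Fix a user $x$. The products $x_jy_j$ are independent, with mean $0$ under the uniform law and mean $1/2$ under $P(\cdot\mid x)$. Hoeffding's inequality gives two facts. First, the fraction of this user's row outside $T$ is at most $e^{-d/32}\le1/16$. Second, $P(T\mid x)\le e^{-d/32}$, so the user has an observation in $T$ with probability at most $2me^{-d/32}\le1/4$.

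Draw independent uniform signs $\sigma_u$, and set $r_{u,i}=\sigma_u\mathbf 1_T(u,i)$. The rank-one matrix $X_{u,i}=\sigma_u$ has ideal loss at most $1/16$.

If user $u$ has no observation in $T$, then $\sigma_u$ is uniform given the data. Each entry of $T$ in that row then has conditional expected squared error at least one. Averaged over $\sigma$, the excess loss is at least $\frac34\cdot\frac{15}{16}-\frac1{16}>\frac12$. Some fixed $\sigma$ attains at least this average. ∎

### A.2 Proof of Theorem 2

Call a complex matrix $K$ *dominated* by $Z=(\mu,\nu)$ if $|f^\top Kg|\le\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}$ for all real $f,g$. Such a matrix vanishes outside the support of $\mu\otimes\nu$. Expanding a real matrix $G$ in its weighted SVD gives
$$|\langle G,K\rangle|\le\|G\|_{*,Z}. \tag{6}$$

**Lemma 1 (Splitting).** *For every attribute or Gaussian exposure law, there are a random pair $Z=(\mu_Z,\nu_Z)$ and matrices $K_t$, $K_{Z,s}$, indexed by complex numbers $|t|,|s|\le1$, with the following properties.*

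1. *$\mathbb E[\mu_Z\otimes\nu_Z]=P$, and $K_0$ is the uniform law on $\mathcal D$.*
2. *$K_t$ is continuous on the closed unit disc, analytic inside it, and dominated by $\mathcal D$.*
3. *$K_{Z,s}$ is dominated by $Z$, and $\mathbb EK_{Z,s}=K_{1-\lambda+\lambda s}$.*

*Proof for attribute exposure.* Put $K_{j,t}=Q_j+t(\pi_j-Q_j)$ and $K_t=\bigotimes_jK_{j,t}$. Regard the bilinear form of $K_{j,t}$ as an operator between the complex $L^2$ spaces of the uniform laws on $\mathcal Y_j$ and $\mathcal X_j$.

Since $\pi_j$ has uniform marginals, this operator preserves constants. It maps mean-zero functions to mean-zero functions, acting on them as $t$ times a conditional expectation. It is therefore a contraction. A tensor product of Hilbert space contractions is a contraction, which proves property 2.

Let $Z$ be the random block of Section 4. Let $K_{Z,s}$ be the tensor product of point masses at the frozen coordinates and of $K_{j,s}$ at the free coordinates. It is dominated by $Z$, for the same reason as above. The identity
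$$(1-\lambda)\pi_j+\lambda K_{j,s}=K_{j,\,1-\lambda+\lambda s}$$
and independence across $j$ prove property 3. Property 1 follows because $K_{Z,0}=\mu_Z\otimes\nu_Z$, $K_{1-\lambda}=P$ and $K_0=\bigotimes_j Q_j$.

*Proof for Gaussian exposure.* Put $c_j=\rho_j/(1-\lambda)\in[0,1]$. Let $\hat f_{\mathbf n}$ and $\hat g_{\mathbf n}$ be the coefficients of $f(u(\cdot))$ and $g(i(\cdot))$ in the orthonormal Hermite basis. Define
$$f^\top K_tg=\sum_{\mathbf n\in\mathbb N_0^d}\hat f_{\mathbf n}\,\hat g_{\mathbf n}\prod_j(tc_j)^{n_j}. \tag{7}$$
By Cauchy–Schwarz and Parseval's identity, the series converges uniformly for $|t|\le1$, and property 2 holds. For real $t$, Mehler's formula shows that $K_t$ is the law of $(u(x),i(y))$ under correlations $tc_j$. In particular, $K_0$ is uniform and $K_{1-\lambda}=P$.

Let $(\xi,\eta)$ be standard Gaussian vectors with coordinate correlations $c_j$. For an independent pair $(\xi',\eta')$ of standard Gaussian vectors, put
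$$x=\sqrt{1-\lambda}\,\xi+\sqrt\lambda\,\xi',\qquad y=\sqrt{1-\lambda}\,\eta+\sqrt\lambda\,\eta'.$$
Let $\mu_Z,\nu_Z$ be the laws of $u(x),i(y)$ given $(\xi,\eta)$. Define $K_{Z,s}$ by (7) with $t=s$, using Hermite expansions in $\xi'$ and $\eta'$ with $(\xi,\eta)$ held fixed. It is dominated by $Z$.

For real $s$, give $(\xi',\eta')$ the correlations $sc_j$. Then $(x,y)$ has correlations $(1-\lambda+\lambda s)c_j$, so $\mathbb EK_{Z,s}=K_{1-\lambda+\lambda s}$. The entries of $K_{Z,s}$ have modulus at most one. Both sides are therefore analytic in the open disc and continuous on its closure, and the identity extends to all $|s|\le1$. Setting $s=0$ gives property 1. ∎

**Lemma 2 (Interpolation).** *Let $\omega=\lambda/(1-\lambda)$. Every real matrix $G$ satisfies*
$$\Big|\frac1{UI}\sum_{\mathcal D}G_{u,i}\Big|\le\|G\|_*^{1-\omega}\big(\mathbb E_Z\|G\|_{*,Z}\big)^{\omega}.$$

*Proof.* Let $\Psi(w)=\langle G,K_{t(w)}\rangle$, where $t(w)=(w-1)/(w+1)$. For $\operatorname{Re}w\ge0$ we have $|t(w)|\le1$. By Lemma 1 and (6), $|\Psi|\le\|G\|_*$ on this half-plane. Moreover, $\Psi$ is continuous there and analytic in the interior.

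On the line $\operatorname{Re}w=1/\omega$ we have $\operatorname{Re}(w+1)=1/\lambda$, and hence
$$t(w)-(1-\lambda)=\lambda\,\frac{w+1-2/\lambda}{w+1}=-\lambda\,\frac{\overline{w+1}}{w+1}.$$
Thus $t(w)=1-\lambda+\lambda s$ with $|s|=1$. Property 3 and (6) give $|\Psi(w)|\le\mathbb E_Z\|G\|_{*,Z}$ on this line.

Since $\omega\le1$, the point $w=1$ lies in the strip $0\le\operatorname{Re}w\le1/\omega$. Apply Hadamard's three-lines theorem at this point, and note that $t(1)=0$. ∎

**The inequality.** Let $G=F\circ F$. It has rank at most $k^2$, and $|G|\le|F|$ entrywise. By (5), Jensen's inequality and property 1,
$$\|G\|_*\le k\|F\|,\qquad \mathbb E_Z\|G\|_{*,Z}\le k\,\mathbb E_Z\|F\|_Z\le k\|F\|_P.$$
Lemma 2 gives $\|F\|^2\le k\|F\|^{1-\omega}\|F\|_P^\omega$. Since $1+\omega=1/(1-\lambda)$, rearranging proves the claim.

**Sharpness.** Let $\rho=1-\lambda$, and take $P(x,y)=4^{-d}\prod_j(1+\rho x_jy_j)$ on the cube. Let $F$ be the indicator of the block
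$$\Big\{\sum_j x_j\ge t\sqrt d\Big\}\times\Big\{\sum_j y_j\le-t\sqrt d\Big\}.$$
Let $g_1,g_2$ be standard normal variables with correlation $\rho$. As $d\to\infty$, the central limit theorem gives
$$\|F\|^2\to\mathbb P(g_1\ge t)^2,\qquad \limsup\|F\|_P^2\le\mathbb P(g_1-g_2\ge2t)\le e^{-t^2/\lambda}.$$
The first limit is $e^{-(1+o(1))t^2}$ as $t\to\infty$, so no exponent above $\lambda$ is possible. For Gaussian exposure, take $d=1$, let $u,i$ index quantile intervals, and let $U=I\to\infty$. The same limits result.

Finally, for $k\ge2$, the matrix (3) with $d=k-1$ lies in $\mathcal M_k$. It has $\|F\|\ge1/4$ and $\|F\|_P\le k^{-1/2}$, which proves the claim about the rank factor. For $k=1$, use a constant matrix. ∎

### A.3 Proof of Theorem 3

We transport the whole population into $R$, apply Theorem 2 there, and bound the cost of the change of measure. Put $\tau=(\zeta/k^2)^{1/\lambda}$ and $L=\log(8/\tau)$. Note that $L\le C_\rho H$.

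**Transport.** Let $\gamma$ be the standard Gaussian law, and let $\gamma_A$ be its conditioning on $\{u(x)\in A\}$. Put $r_A=\sqrt{2(\alpha+L)}+\sqrt{2L}$.

If a closed set $E$ has $\gamma_A(E)>e^{-L}$, then $\gamma(E)\ge e^{-\alpha-L}$. By the Gaussian isoperimetric inequality, its closed $r_A$-neighborhood $E^{r_A}$ has $\gamma$-measure at least $1-e^{-L}$. Hence every closed set satisfies
$$\gamma_A(E)\le\gamma(E^{r_A})+e^{-L}.$$
By Strassen's theorem (1965), this condition yields a coupling of $x\sim\gamma$ and $x'\sim\gamma_A$ with $\mathbb P(|x'-x|>r_A)\le e^{-L}$. Realize $x'$ as a measurable function of $x$ and an independent standard normal variable $v$. Define $r_B$, and a function $y'$ of $(y,v')$, in the same way for $B$.

**Change of measure.** Under $\mathbb E_0$, let $x,y,v,v'$ be independent. Let $\mathbb E_1$ be the law with density $\kappa(x,y)$ relative to $\mathbb E_0$, and write $F'=F(u(x'),i(y'))$.

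Under $\mathbb E_1$, the pair $(u(x'),i(y'))$ follows a Gaussian exposure law on $A\times B$. Indeed, its marginals are uniform, and $(v,v')$ is one extra coordinate pair with correlation zero. Theorem 2 therefore gives $\mathbb E_1F'^2\ge\tau$. Also,
$$\|F\mathbf 1_R\|_P^2=e^{-\alpha-\beta}\,\mathbb E_0\big[F'^2\kappa(x',y')\big]=e^{-\alpha-\beta}\,\mathbb E_1\big[F'^2e^{-\Lambda}\big], \tag{8}$$
where $\Lambda=\log\kappa(x,y)-\log\kappa(x',y')$.

**Cost.** Let $g=x'-x$ and $h=y'-y$. Expanding (1) gives
$$\Lambda=\sum_j\frac{\rho_j^2(g_j^2+h_j^2)-2\rho_jg_jh_j}{2(1-\rho_j^2)}-\sum_j\frac{\rho_jg_j(y_j-\rho_jx_j)}{1-\rho_j^2}-\sum_j\frac{\rho_jh_j(x_j-\rho_jy_j)}{1-\rho_j^2}.$$
Under $\mathbb E_1$ and given $(x,v)$, the second sum is centered normal with variance at most $\rho^2|g|^2/(1-\rho^2)$. The analogous statement holds for the third sum given $(y,v')$. Outside an event of probability at most $4e^{-L}=\tau/2$, we thus have
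$$\Lambda\le\frac{\rho^2(r_A^2+r_B^2)+2\rho r_Ar_B}{2(1-\rho^2)}+\rho(r_A+r_B)\sqrt{\frac{2L}{1-\rho^2}}.$$
Since $r_A\le\sqrt{2\alpha}+2\sqrt{2L}$, and similarly for $r_B$, the right side is at most
$$\Lambda_0=\frac{\rho^2(\alpha+\beta)+2\rho\sqrt{\alpha\beta}}{1-\rho^2}+C_\rho\big(L+\sqrt{L(\alpha+\beta)}\big).$$
Because $F'^2\le1$, removing the exceptional event lowers $\mathbb E_1F'^2$ by at most $\tau/2$. By (8),
$$\|F\mathbf 1_R\|_P^2\ge(\tau/2)\,e^{-\alpha-\beta-\Lambda_0}.$$
Using $\tau/2\ge e^{-L}$ and $L\le C_\rho H$ completes the proof. ∎

### A.4 Proof of Theorem 4

Write $D_R(X)=\sum_Rp_{u,i}(X_{u,i}-\bar M_{u,i})^2$ and $s_0=\min_{R\in\mathcal R}s(R)$. Every block in $\mathcal R$ has $|A|\ge U/\bar m$ and $|B|\ge I/\bar m$. Hence $s_0\ge\max\{1,(U+I)/\bar m\}$. The next lemma is a standard covering argument, carried out for all blocks at once.

**Lemma 3.** *There are an absolute constant $C_0$ and a random variable $W\ge0$ with $\mathbb EW\le Cs_0$ such that, for all $R\in\mathcal R$ and $X\in\mathcal M_k$,*
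$$\tfrac12D_R(X)\le L_R(X)-L_R(\bar M)+C_0k\ell\,s(R)+W.$$

*Proof.* For a single entry, let $S=o\,[(r-X)^2-(r-\bar M)^2]$. Then $|S|\le4$, $\mathbb ES=p(X-\bar M)^2$ and $\mathbb ES^2\le16\,\mathbb ES$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-S/32}\le e^{-\mathbb ES/64}$. By independence, for fixed $R$ and $X$,
$$\mathbb E\exp\Big\{\tfrac1{32}\big(\tfrac12D_R(X)-L_R(X)+L_R(\bar M)\big)\Big\}\le1. \tag{9}$$

Choose a row basis of maximal volume for $X\in\mathcal M_k$. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. So $X$ is a product of two factors of inner dimension $k$ with entries in $[-1,1]$. Rounding the factors shows that the restrictions of $\mathcal M_k$ to $R$ have an entrywise $\delta$-net, drawn from these restrictions, of size at most $(Ck/\delta)^{k\,s(R)}$. Take $\delta=\bar m^{-2}$.

Since $\binom Ua\le(eU/a)^a$, at most $s(e\bar m)^s$ blocks in $\mathcal R$ have $s(R)=s$. There are thus at most $e^{C_1k\ell s}$ pairs consisting of such a block and a net point, for an absolute constant $C_1$. Put $C_0=32(C_1+1)$.

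Let $W_0$ be the positive part of the maximum, over all blocks in $\mathcal R$ and their net points, of
$$\tfrac12D_R(X)-L_R(X)+L_R(\bar M)-C_0k\ell\,s(R).$$
By (9), $\mathbb Ee^{W_0/32}\le1+\sum_{s\ge1}e^{-k\ell s}\le2$. Hence $\mathbb EW_0\le32\log 2$.

Replacing $X$ by its net point changes the displayed expression by at most $W_1=4\delta\sum_{\mathcal D}o_{u,i}+2\delta\sum_{\mathcal D}p_{u,i}$. By (2), $\mathbb EW_1\le6(U+I)/\bar m$. Take $W=W_0+W_1$. ∎

Apply the lemma with $R=\mathcal D$. We have $L_{\mathcal D}(\hat M)\le L_{\mathcal D}(M)$, and
$$\mathbb E[L_{\mathcal D}(M)-L_{\mathcal D}(\bar M)]=D_{\mathcal D}(M)=m(U+I)\Delta^2.$$
Therefore $\mathbb ED_{\mathcal D}(\hat M)\le C(U+I)(m\Delta^2+k\ell)$. By (2),
$$m(U+I)\|\hat M-M\|_P^2\le2D_{\mathcal D}(\hat M)+2D_{\mathcal D}(M),$$
so $\mathbb E\|\hat M-M\|_P^2\le C(k\ell/m+\Delta^2)$. Apply Theorem 2 to $(\hat M-M)/2\in\mathcal M_{2k}$, and then Jensen's inequality. ∎

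### A.5 Proof of Theorem 5

We first locate a block on which the error is spread evenly enough for Theorem 3 to apply.

**Lemma 4.** *Let $F\in\mathcal M_k$, $\varepsilon=\|F\|^2>0$ and $J=1+\log_2(256k/\varepsilon)$. There is a block $R$ such that, with $h=\max_R|F|$, the average of $F^2$ over $R$ is at least $h^2/(8k)$, and $h^2\,\mathrm{area}(R)\ge\varepsilon/(4J^2)$.*

*Proof.* Write $F=\sum_l\sigma_lf_lg_l^\top$ with singular vectors orthonormal under the uniform laws. Put
$$v_u=\frac{\sum_l\sigma_lf_l(u)^2}{\|F\|_*},\qquad w_i=\frac{\sum_l\sigma_lg_l(i)^2}{\|F\|_*}.$$
Both have average one. Cauchy–Schwarz and (5) give $F_{u,i}^2\le k\varepsilon\,v_uw_i$.

Rows with $v_u<1/(16k)$ contribute at most $\varepsilon/16$ to $\|F\|^2$. The same holds for rows with $v_u>16/\varepsilon$, by Markov's inequality and $|F|\le1$. Discard these rows, and the corresponding two kinds of columns. Split the remaining rows into at most $J$ groups on each of which $v$ varies by a factor of at most two, and do the same for the columns.

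Among the resulting blocks, those with $\sum_RF_{u,i}^2<\frac\varepsilon2\sum_Rv_uw_i$ contribute at most $\varepsilon/2$ in total. The others contribute at least $\varepsilon/4$, so one of them contributes at least $\varepsilon/(4J^2)$. This gives the second claim. On this block,
$$h^2\le\frac{4k\varepsilon}{|R|}\sum_Rv_uw_i\le\frac{8k}{|R|}\sum_RF_{u,i}^2. \qquad∎$$

**Upper bound.** Here $\bar M=M$. By Lemma 3, the objective in (4) is at most $W$ at $X=M$. Hence, for every $R\in\mathcal R$,
$$L_R(\hat M_{\rm loc})-L_R(M)\le C_0k\ell\,s(R)+W.$$
A second application of Lemma 3 gives
$$D_R(\hat M_{\rm loc})\le\Xi\,s(R)\quad\text{for all }R\in\mathcal R, \tag{10}$$
where $\Xi=4C_0k\ell+4W/s_0$ satisfies $\mathbb E\,\Xi\le Ck\ell$.

Let $F=(\hat M_{\rm loc}-M)/2\in\mathcal M_{2k}$ and $\varepsilon=\|F\|^2$. Suppose $\varepsilon>1/m$. Lemma 4 gives a block $R$ and a number $h\le1$ with
$$\varepsilon\le C\ell^2h^2\,\mathrm{area}(R).$$
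If $\mathrm{area}(R)<1/m$, then $\varepsilon\le C\ell^2/m$. Otherwise $R\in\mathcal R$ and, in the notation of Theorem 3, $\alpha+\beta\le\log m$.

By symmetry assume $\alpha\le\beta$, so that $s(R)\le e^{-\alpha}(U+I)$. Then (2) and (10) give $\|F\mathbf 1_R\|_P^2\le e^{-\alpha}\,\Xi/m$. Apply Theorem 3 to $F/h$, which has rank at most $2k$ and $\zeta\ge1/(16k)$. We obtain
$$h^2\exp\Big\{-\frac{(\rho\sqrt\alpha+\sqrt\beta)^2}{1-\rho^2}\Big\}\le\frac{e^{E}\,\Xi}{m},\qquad E=C_\rho\Big(\log(2k)+\sqrt{\log(2k)\log m}\Big).$$
By Cauchy–Schwarz, $(\rho\sqrt\alpha+\sqrt\beta)^2\le(1+\rho^2)(\alpha+\beta)$. The left side is therefore at least
$$h^2\,\mathrm{area}(R)^{1/\theta}\ge\big(h^2\,\mathrm{area}(R)\big)^{1/\theta}.$$
In all cases, then,
$$\varepsilon\le C\ell^2\big(1/m+(e^E\,\Xi/m)^\theta\big).$$
Taking expectations and using $\mathbb E\,\Xi^\theta\le(Ck\ell)^\theta$ proves (a).

**Lower bound.** Take $d=1$, $\rho_1=\rho$ and $U=I=n$. Let $u$ and $i$ index the $n$ Gaussian quantile intervals, and set $p_{u,i}=2mnP(u,i)$. Gaussian hypercontractivity (Nelson, 1973) gives $P(u,i)\le n^{-2/(1+\rho)}$. These are thus valid propensities for large $n$.

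Define $t>0$ by $(1+\rho^2)^2t^2=2(1-\rho^2)\log(4m)$. Let $A$ contain the users whose intervals lie in $[\rho t,\infty)$. Let $B$ contain the items whose intervals lie in $(-\infty,-t]$. For $x\ge\rho t$,
$$\mathbb P(y\le-t\mid x)\le\exp\Big\{-\frac{(1+\rho^2)^2t^2}{2(1-\rho^2)}\Big\}=\frac1{4m}.$$
Each user in $A$ therefore rates no item of $B$ with probability at least $1/2$.

Let $r_{u,i}=M_{u,i}=\sigma_u\mathbf 1_{A\times B}(u,i)$ with independent uniform signs. As in A.1, every learner has average error at least $\mathrm{area}(A\times B)/2$.

The standard normal tail at $z\ge0$ is at least $ce^{-z^2/2}/(1+z)$. Also, $(1+\rho^2)t^2/2=\theta\log(4m)$. For large $n$ it follows that $\mathrm{area}(A\times B)\ge c\,m^{-\theta}/\log(4m)$, which proves (b). ∎

### A.6 Proof of Theorem 6

**Size.** Let $n_j=|\mathcal X_j||\mathcal Y_j|$, and drop the trivial coordinates with $n_j=1$. The number of possible blocks is at most $\prod_j(1+n_j)\le\prod_jn_j^2=(UI)^2$. The squared loss, the max-norm and the nuclear norm all have semidefinite representations of polynomial size.

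**Fitting.** Since $M\in\mathcal K$ and $\bar M=M$,
$$D_{\mathcal D}(\tilde M)\le\sup_{X\in\mathcal K}\big\{D_{\mathcal D}(X)-L_{\mathcal D}(X)+L_{\mathcal D}(M)\big\}.$$
The process on the right is centered, and the loss is $4$-Lipschitz in each entry. We use symmetrization, contraction and Grothendieck's inequality, as in Srebro and Shraibman (2005). With independent signs $\epsilon_{u,i}$,
$$\mathbb ED_{\mathcal D}(\tilde M)\le C\,\mathbb E\sup_{X\in\mathcal K}\sum_{\mathcal D}\epsilon_{u,i}o_{u,i}X_{u,i}\le C\sqrt k\;\mathbb E\max_{f\in\{\pm1\}^U,\,g\in\{\pm1\}^I}\sum_{\mathcal D}\epsilon_{u,i}o_{u,i}f_ug_i.$$
Given $o$, this is a maximum of $2^{U+I}$ sub-Gaussian variables with variance proxy $\sum o_{u,i}$. By (2), its expectation is at most $C(U+I)\sqrt{\bar m}$. Using (2) again,
$$\mathbb E\|\tilde M-M\|_P^2\le C\sqrt{k\bar m}/m. \tag{11}$$

**Truncation.** On each block, $T_Z$ is a best rank-$k$ approximation of $\tilde M$. Hence $\|T_Z-M\|_Z\le2\|\tilde M-M\|_Z$. By (5), Jensen's inequality and Lemma 1,
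$$\mathbb E_Z\|T_Z-M\|_{*,Z}\le2\sqrt{2k}\,\|\tilde M-M\|_P.$$

**Merging.** Let $F=\hat M-M$. Since $M$ is feasible in the third step, the triangle inequality gives
$$\mathbb E_Z\|F\|_{*,Z}\le4\sqrt{2k}\,\|\tilde M-M\|_P.$$
Moreover, $\|F\|_*\le\|F\|_{\max}\le2\sqrt k$.

We next use the bound $\|F\circ G\|_{*,Z}\le\|F\|_{\max}\|G\|_{*,Z}$. By the SVD, it suffices to check this for $G=fg^\top$. If $F_{u,i}=\langle a_u,b_i\rangle$, then the weighted version of $F\circ G$ is a product of two factors with rows $\sqrt{\mu_u}f_ua_u$ and $\sqrt{\nu_i}g_ib_i$. Its nuclear norm is at most the product of their Frobenius norms, which proves the bound.

Taking $G=F$ yields
$$\|F\circ F\|_*\le4k,\qquad \mathbb E_Z\|F\circ F\|_{*,Z}\le12k\,\|\tilde M-M\|_P.$$
Lemma 2, which has no rank assumption, now gives $\|F\|^2\le12k\,\|\tilde M-M\|_P^{\omega}$. Taking expectations and applying Jensen's inequality with (11) completes the proof. ∎
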